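# THE ACCURACY OF CONSERVATIVE AND EFFICIENT CONFIDENCE INTERVALS FOR FUNCTIONS OF A BOUNDED MEAN

Claude

*Autonomous unpublished manuscript*

A sample is drawn from an unknown distribution $F$ on $[0,1]^d$. The parameter is $g(\mu)$, where $\mu$ is the mean and $g$ has a Hölder continuous, nonvanishing gradient. Romano and Wolf asked whether an interval that is valid in finite samples and asymptotically efficient can also have coverage error $O(n^{-p})$ with $p$ large. We show that the answer is determined by the level sets of $g$. Among efficient intervals whose endpoints are both valid confidence limits, the best order of accuracy is $(s(\mu)-1)/2$, where $s(\mu)$ is the pointwise Hölder exponent of the level set through $\mu$. One interval attains this order at every $F$ with nonsingular covariance, and along any linear family of such distributions none exceeds it outside a null set.

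Uniformly over distributions with covariance bounded away from singularity, efficiency is compatible with error $O(n^{1/2}(n\log n)^{-s/2})$ in each tail if and only if the level sets are of Hölder–Zygmund class $s>1$. Finite sample validity can then be added at no cost in rate. For pointwise accuracy its cost can be arbitrarily large. For each $\epsilon>0$ there is a parameter for which an efficient interval is accurate to all orders at every nonsingular $F$, while no valid and efficient interval has error $O(n^{-\epsilon})$ at every such $F$.

*Key words and phrases.* Confidence intervals, coverage error, efficiency, inverse theorems of approximation.

## 1. Introduction.

Let $X_1,\dots,X_n$ be independent observations from a distribution $F$ on $[0,1]^d$, $d\ge2$, with mean $\mu(F)$ and covariance matrix $\Sigma(F)$. We seek a level $1-\alpha$ confidence interval $I_n=[L_n,U_n]$ for $\theta(F)=g(\mu(F))$, where $0<\alpha<1$. The following is assumed throughout.

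(A) *On a neighborhood of the cube, $\nabla g$ exists, does not vanish and is Hölder continuous of some order $t\in(0,1]$.*

Write $\mathbf F_0$ for the class of all distributions on the cube and, for $\tau>0$, $\mathbf F_\tau$ for those with $\Sigma(F)\succeq\tau I$. Call $F$ *nonsingular* if it lies in some $\mathbf F_\tau$ with $\tau>0$. Intervals may be randomized, although Proposition 4.2 shows that none of our existence results needs randomization.

An interval is *conservative* if it covers $\theta(F)$ with probability at least $1-\alpha$ for all $n$ and all $F\in\mathbf F_0$. It is *tailwise conservative* if the tail errors
$$P_F\{L_n>\theta(F)\}-\alpha/2\qquad\text{and}\qquad P_F\{U_n<\theta(F)\}-\alpha/2$$
are never positive. Its *order* at $F$ is the supremum of the $p\ge 0$ for which the coverage error satisfies
$$\big|P_F\{\theta(F)\in I_n\}-(1-\alpha)\big|=O(n^{-p}).\tag{1.1}$$
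It is *efficient* if, at every nonsingular $F$, its endpoints are
$$g(\overline X_n)\pm z\,\sigma(F)n^{-1/2}+o_P(n^{-1/2}).\tag{1.2}$$
Here $z=z_{1-\alpha/2}$ is the normal quantile and $\sigma^2(F)=\nabla g(\mu)^\top\Sigma(F)\nabla g(\mu)$. The interval is *uniformly efficient* if (1.2) holds uniformly on each $\mathbf F_\tau$, $\tau>0$.

Romano and Wolf (2000) identified (1.2) as the form of an asymptotically shortest conservative interval, and they built a tailwise conservative and efficient interval for a scalar mean. They ended by asking whether these properties can be combined with (1.1) for large $p$.

For the scalar mean much is now known. Further conservative and efficient intervals are studied by Austern and Mackey (2022), Ming et al. (2026) and Martinez-Taboada and Ramdas (2026). Orabona (2026) gives an efficient randomized interval with exact coverage. For nonlinear $g$, Edgeworth corrections and bootstrap iteration reach any order if $g$ has enough derivatives and Cramér's condition holds; see Bhattacharya and Ghosh (1978), Hall (1992) and, for uniform bounds, Hall and Jing (1995). These methods carry no finite sample guarantee, and their smoothness conditions are only sufficient.

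Less is known about what cannot be done. Calonico, Cattaneo and Farrell (2022) bound the coverage error from below within a class of Wald intervals for regression. McCormack (2025) gives algebraic conditions for the existence of exactly unbiased tests. Our aim is to find the accuracy that each individual $g$ permits, with no restriction on how the interval is computed.

There are three results.

1. For tailwise conservative and efficient intervals, the best order is $(s(\mu)-1)/2$, where $s(\mu)$ is the pointwise smoothness of the level set of $g$ through $\mu$. A single interval attains it at every nonsingular $F$ (Theorem 4.1). It can be exceeded only on a null set (Theorem 2.1), much as in Le Cam's (1953) theorem on superefficiency.

2. When efficiency and accuracy are required uniformly on each $\mathbf F_\tau$, tail errors $O(n^{1/2}(n\log n)^{-s/2})$ are possible exactly when the level sets are of class $\Lambda^s$. This is so whether or not the interval must be conservative (Theorem 4.2).

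3. If only the total coverage is guaranteed, order $s(\mu)-1$ is attainable (Theorem 4.1). Even this weaker guarantee can reduce the attainable order from infinity to nearly zero (Theorem 5.1). Thus the question of Romano and Wolf has a positive answer when the level sets are smooth, and a negative answer in general.

Several ideas are borrowed. The submodels used for the lower bounds are those of Romano and Wolf, and the comparison of polynomial approximations across scales follows Campanato (1964). Shimodaira (2008) used Fourier deconvolution of a nearly flat boundary to obtain approximately unbiased tests in the normal model. Gaining a logarithm by estimating an approximation without bias goes back to Lepski, Nemirovski and Spokoiny (1999). The small cost of allowing for a bounded bias in a two-sided interval is familiar from, for example, Armstrong and Kolesár (2018).

Section 2 contains the lower bounds. Section 3 gives two transformations of the data, from which the intervals are built in Section 4. Section 5 shows what finite sample validity can cost, and Section 6 lists some open questions. One proof is deferred to the Appendix.

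Throughout, $\ell=\log n$, and $\Phi$ and $\phi$ are the standard normal distribution function and density. The letters $c$ and $C$ denote positive constants that do not depend on $n$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$.

## 2. Lower bounds on the coverage error.

Near any point of the open cube we may permute the coordinates, and reverse one if necessary, so that $\mu=(x,y)\in\mathbb R^{d-1}\times\mathbb R$ and $\partial_yg>0$. The level set $\{g=\theta\}$ is then a graph $y=\gamma_\theta(x)$. The gradients of the $\gamma_\theta$ are uniformly Hölder of order $t$.

We use two measures of smoothness. The *pointwise exponent* $s(a)$ is the supremum of the $s$ for which some polynomial $Q$ on $\mathbb R^d$ satisfies
$$\nabla Q(a)\ne0,\qquad Q(a')=O(|a'-a|^s)\quad\text{as }a'\to a\text{ with }g(a')=g(a).\tag{2.1}$$
For $s>1$, this says that the graph through $a$ has a Taylor expansion there with remainder of order $s$. Thus $1+t\le s(a)\le\infty$.

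Next, let $\Delta_v^kf(x)=\sum_{j=0}^k(-1)^{k-j}\binom kjf(x+jv)$. For $s>1$, the level sets are *of class $\Lambda^s$* if each point of the open cube has a neighborhood in which
$$|\Delta_v^k\gamma_\theta(x)|\le C|v|^s\quad\text{for all }\theta,x,v,\tag{2.2}$$
where $k>s$ is an integer. The choice of $k$ is immaterial, and for noninteger $s$ this is the usual Hölder condition [DeVore and Lorentz (1993), Chapter 2]. For $s>1$, the class $\Lambda^s$ is closed under composition and under inversion of diffeomorphisms, with locally uniform bounds [see Street (2021)]. Hence (2.2) holds in any linear coordinates whose last axis is transversal to the level sets, uniformly over compact sets of such coordinate systems.

Fix a nonsingular $F_*$ with mean $\mu_*$ and covariance $\Sigma_*$, and put
$$f_\mu(w)=1+(\mu-\mu_*)^\top\Sigma_*^{-1}(w-\mu_*).$$
Let $\mathcal O$ be an open ball about $\mu_*$ such that $f_\mu\ge1/2$ on the cube for $\mu\in\mathcal O$. The distributions $dF_\mu=f_\mu\,dF_*$, $\mu\in\mathcal O$, form a *linear family*. The mean of $F_\mu$ is $\mu$, and $\Sigma(F_\mu)\succeq\Sigma_*/2$. We write $P_\mu$ for sampling from $F_\mu$. A property holds for *almost every* $\mu$ if the exceptions meet each level set in a set of surface measure zero.

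For a given $\theta$, put $\pi_n^L(\mu)=P_\mu\{L_n>\theta\}$ and $\pi_n^U(\mu)=P_\mu\{U_n<\theta\}$.

**LEMMA 2.1.** (i) *Each of $\pi=\pi_n^L,\pi_n^U$ is a polynomial in $\mu$, and*
$$|\pi(\mu+iv)|\le\exp(Cn|v|^2),\qquad\mu\in\mathcal O,\ v\in\mathbb R^d.\tag{2.3}$$
*Its derivatives of order $j$ are $O(n^{j/2})$, uniformly in $\theta$ and on compact subsets of $\mathcal O$.*

(ii) *If $I_n$ is efficient, $a\in\mathcal O$ and $\theta=g(a)$, then*
$$\pi_n^L(a+n^{-1/2}w)\to\Phi\Big(-z+\frac{\nabla g(a)^\top w}{\sigma(F_a)}\Big),\qquad\pi_n^U(a+n^{-1/2}w)\to\Phi\Big(-z-\frac{\nabla g(a)^\top w}{\sigma(F_a)}\Big),$$
*together with all derivatives in $w$. If $I_n$ is uniformly efficient, the convergence is uniform for $a$ in compact subsets of $\mathcal O$.*

**PROOF.** The probability $\pi(\mu)$ is the $F_*^n$-integral of $\prod_if_\mu(w_i)$ times a function with values in $[0,1]$. For $f\ge1/2$ and real $b$ we have $|f+ib|\le f+b^2$. Hence $\int|f_{\mu+iv}|\,dF_*\le1+C|v|^2$, which gives (2.3). Cauchy's inequalities on polydiscs of radius $n^{-1/2}$ give the derivative bounds.

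The likelihood ratio of $P_{a+w/\sqrt n}$ to $P_a$ has bounded second moment, so the expansion (1.2) at $F_a$ persists under $P_{a+w/\sqrt n}$. The central limit theorem gives the limits, and (i) with the Arzelà–Ascoli theorem gives convergence of the derivatives. Under uniform efficiency the same argument applies along any convergent sequence $a_n$. □

We shall use the Remez inequality of Brudnyi and Ganzburg (1973). If a measurable set occupies at least half of a ball, then the supremum of $|P|$ on the ball is at most $C$ times its supremum on the set, for every polynomial $P$. The constant depends only on the degree and the dimension.

**THEOREM 2.1.** *Assume* (A), *and let $I_n$ be tailwise conservative and efficient. In any linear family, for almost every $a\in\mathcal O$, the order of $I_n$ at $F_a$ is at most $(s(a)-1)/2$.*

**PROOF.** Fix $\theta$, a local graph $\gamma=\gamma_\theta$ in $\mathcal O$ and a rational $p>0$. Let $E_N$ be the set of $x$ such that the coverage error at $F_{(x,\gamma(x))}$ is at most $Nn^{-p}$ for all $n$. These sets are relatively closed, and their union contains every $x$ at which (1.1) holds. By the Lebesgue density theorem, it suffices to prove $s(a)\ge2p+1$ when $a=(x_0,\gamma(x_0))$ and $x_0\in E_N$ is a density point of $E_N$.

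By Lemma 2.1, for large $n$ we have $\partial_y\pi_n^L\ge c\sqrt n$ and $\partial_y\pi_n^U\le-c\sqrt n$ on a box of side $cn^{-1/2}$ about $a$. Apply the implicit function theorem in the variable $\sqrt n(\mu-a)$. For $|x-x_0|\le c'n^{-1/2}$, the equations $\pi_n^L=\alpha/2$ and $\pi_n^U=\alpha/2$ define graphs $y=r_n^L(x)$ and $y=r_n^U(x)$ in the box, whose derivatives of order $j\ge1$ are $O(n^{(j-1)/2})$. If $c'$ is small, the graph of $\gamma$ also stays in the box.

Both endpoints are conservative at *every* point of the level set. Therefore
$$r_n^U(x)\le\gamma(x)\le r_n^L(x),\qquad|x-x_0|\le c'n^{-1/2}.\tag{2.4}$$
The two tail errors have the same sign, so on $E_N$ each is at most $Nn^{-p}$ in absolute value. Hence $r_n^L-r_n^U\le Cn^{-p-1/2}$ at the points of $E_N$ in this ball.

Choose $\epsilon>0$ such that $s'=(2p+1)/(1+2\epsilon)$ is not an integer. Let $K\ge p/\epsilon$ be an integer and put $\rho=n^{-1/2-\epsilon}$. On the ball $B(x_0,\rho)$, the functions $r_n^L$ and $r_n^U$ differ from their Taylor polynomials of degree $K-1$ by at most
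$$Cn^{(K-1)/2}\rho^K\le Cn^{-p-1/2}.$$
For large $n$ the set $E_N$ occupies half of this ball. The Remez inequality then gives $r_n^L-r_n^U\le Cn^{-p-1/2}=C\rho^{s'}$ on all of it. By (2.4), there is a polynomial $P_\rho$ of degree less than $K$ with
$$|\gamma-P_\rho|\le C\rho^{s'}\quad\text{on }B(x_0,\rho).$$
Consecutive values of $n^{-1/2-\epsilon}$ have bounded ratio, so this holds for every small $\rho$.

Expand the polynomials about $x_0$. The coefficients of order $j$ of $P_\rho-P_{\rho/2}$ are $O(\rho^{s'-j})$. Sum over dyadic $\rho$. The coefficients of $P_\rho$ of order $j<s'$ converge with error $O(\rho^{s'-j})$, and those of order $j>s'$ are $O(\rho^{s'-j})$. The limits define a polynomial $P$ with $\gamma(x)=P(x)+O(|x-x_0|^{s'})$. Taking $Q=y-P(x)$ in (2.1) gives $s(a)\ge s'$. Now let $\epsilon\to0$. □

The second bound does not assume that the interval is conservative, and it determines the logarithmic factor. Put
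$$\varepsilon_n(s)=n^{1/2}(n\log n)^{-s/2}.$$

**THEOREM 2.2.** *Assume* (A) *and let $s>1$. Suppose that $I_n$ is uniformly efficient and that $P_F\{L_n>\theta(F)\}=\alpha/2+O(\varepsilon_n(s))$ uniformly on each $\mathbf F_\tau$, $\tau>0$. Then the level sets of $g$ are of class $\Lambda^s$.*

**PROOF.** Fix a point $(x_0,y_0)$ of the open cube, a linear family centered there and an integer $k>s$. Choose $R$ so that, for $\theta$ near $g(x_0,y_0)$, the graphs of $\gamma=\gamma_\theta$ over $B(x_0,2R)$ lie in one compact subset of $\mathcal O$. All constants below are independent of $\theta$. Put $\beta=\pi_n^L-\alpha/2$ and $r=(n\ell)^{-1/2}$. By hypothesis and Lemma 2.1, for large $n$,
$$|\beta(x,\gamma(x))|\le C\sqrt n\,r^s,\qquad\partial_y\beta(x,\gamma(x))\ge c\sqrt n.\tag{2.5}$$

Take $x\in B(x_0,3R/2)$ and a unit vector $\mathbf e$. Define
$$\Gamma(\xi)=\gamma(x+\xi r\mathbf e),\qquad m=\sup\{|\Delta_h^k\Gamma(\xi)|:|h|\le1,\ |\xi|\le\ell\}.$$
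We claim that
$$|\Delta_h^k\Gamma(0)|\le C(|h|^k+\ell^{-1/2})m+Cr^s,\qquad|h|\le1/(2k).\tag{2.6}$$

Whitney's theorem [DeVore and Lorentz (1993), Chapter 6] bounds the distance from polynomials of degree less than $k$ on an interval by a constant times the largest $k$th difference within it. So there is such a polynomial $P$ with $|\Gamma-P|\le Cm$ on $[0,k]$. Since $|\Delta_1^k(\Gamma-P)|\le m$, repeated summation gives
$$|\Gamma(\xi)-P(\xi)|\le Cm(1+|\xi|)^k,\qquad|\xi|\le\ell.\tag{2.7}$$
Since $k\ge2$, we have $m\le Cr^{1+t}$. Thus on $[0,k]$ both $\Gamma$ and $P$ are within $Cr^{1+t}$ of the tangent line to $\Gamma$ at $0$. It follows that, for complex $|\zeta|\le\ell$,
$$|P(\zeta)-\Gamma(0)|\le Cr\ell+Cr^{1+t}\ell^k\le Cr\ell.$$

Consider the polynomial $f(\zeta)=\beta(x+\zeta r\mathbf e,P(\zeta))$. Because $n(r\ell)^2=\ell$, inequality (2.3) gives $|f|\le e^{C\ell}$ on $|\zeta|\le\ell$. On the real diameter of this disc, (2.5) and (2.7) give
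$$|f(\xi)|\le M|\xi+i|^k,\qquad\text{where }M=C\sqrt n(m+r^s)\ge e^{-s\ell}.$$
The function $\log|f(\zeta)/\{M(\zeta+i)^k\}|$ is subharmonic on the upper half-disc. It is at most $0$ on the diameter and at most $C\ell$ on the arc. From a point with $|\zeta|\le1$, the arc has harmonic measure at most $C/\ell$. Hence $|f|\le CM$ on the upper half of the unit disc, and by symmetry on all of it. Cauchy's inequality yields
$$|\Delta_h^kf(0)|\le CM|h|^k,\qquad|h|\le1/(2k).\tag{2.8}$$

Let $A=\partial_y\beta(x,\Gamma(0))\ge c\sqrt n$. Within distance $Cr$ of $(x,\Gamma(0))$, Lemma 2.1 gives $\partial_y\beta=A+O(nr)$, and $nr=\sqrt n\,\ell^{-1/2}$. By the mean value theorem and (2.5), for $|\xi|\le1$,
$$A\{\Gamma(\xi)-P(\xi)\}=-f(\xi)+O(\sqrt n\,r^s)+O(\sqrt n\,\ell^{-1/2}m).$$
Taking $k$th differences and using (2.8) proves (2.6).

Now iterate along $n_j=D^j$, for an integer $D\ge4k^2$. Write $r_j$ and $\ell_j$ for the corresponding $r$ and $\ell$, so that $(2D)^{-1/2}\le r_{j+1}/r_j\le D^{-1/2}$. For large $j$ put
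$$m_j=\sup\Big\{|\Delta_v^k\gamma(x)|:|v|\le r_j,\ |x-x_0|\le R+\sum_{i\ge j}\ell_ir_i\Big\}.$$
By (2.6),
$$m_{j+1}\le C(D^{-k/2}+\ell_j^{-1/2})m_j+Cr_j^s,$$
with $C$ independent of $D$. Since $k>s$, we may fix $D$ so that $CD^{-k/2}(2D)^{s/2}\le1/4$. Then $m_{j+1}/r_{j+1}^s\le\frac12m_j/r_j^s+C'$ for all large $j$. Hence $m_j=O(r_j^s)$, which gives (2.2) near $x_0$. □

**REMARK 2.1.** The center $F_*$ of the family may have a smooth density, so neither bound is a lattice effect. Efficiency entered both proofs only through the lower bound $c\sqrt n$ on the slope of the power function. Some such condition is needed, since an interval chosen at random without looking at the data can have exact tail probabilities.

## 3. Two transformations of the data.

The first lemma replaces the sample by a normal observation with known covariance. Its proof is in the Appendix. Call the first $\lceil n/\ell\rceil$ observations the *pilot*.

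**LEMMA 3.1.** *For large $n$ there are functions $\hat\mu\in[0,1]^d$ and $V$ of the pilot, with $\ell^{-1}I\preceq V\preceq CI$, and a randomized statistic $W$, such that the following hold uniformly in $F\in\mathbf F_0$.*

(i) *Outside a set of pilots of negligible probability,*
$$|\hat\mu-\mu(F)|\le\ell^{3/2}n^{-1/2},\qquad\|V-\Sigma(F)\|\le C/\ell,$$
*and the conditional law of $W$ given the pilot is at negligible total variation distance from $N(\mu(F),V/n)$.*

(ii) $W=\overline X_n+o_P(n^{-1/2})$.

A pilot outside the exceptional set in (i) will be called *good*.

The second lemma produces one statistic that is calibrated for a whole family of slightly curved surfaces at once. This is what yields an interval rather than a general confidence set. Let $\mathcal B_\omega$ be the space of bounded continuous real functions on $\mathbb R^{d-1}$ whose Fourier transforms are supported in $[-\omega,\omega]^{d-1}$, with the supremum norm. Fix an integer $k\ge2$ and put
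$$J=\lceil3(k+1)/t\rceil,\qquad\omega=J^{-1}\{t\ell/(3d)\}^{1/2},\qquad\nu=\ell^{-2},\qquad\varsigma=(1+\nu^2)^{1/2}.\tag{3.1}$$

**LEMMA 3.2.** *Let $n$ be large, depending only on $k,t,d$. Suppose that $q(\cdot,u)\in\mathcal B_\omega$ for each real $u$, and that*
$$|q(x,u)|\le n^{-t/3},\qquad|q(x,u)-q(x,u')|\le n^{-t/3}|u-u'|.$$
*There is a randomized function $T_q(Z_1,Z_2)$ on $\mathbb R^{d-1}\times\mathbb R$, with $|T_q-Z_2|\le1/\ell$, that has the following property. If $(Z_1,Z_2)\sim N((x,y),I)$, then for all $x,y,u$, both $P\{T_q\le u\}$ and $P\{T_q<u\}$ are within $n^{-k-1}$ of*
$$\Phi\big(\{u+q(x,u)-y\}/\varsigma\big).\tag{3.2}$$

**PROOF.** By Bernstein's inequality, each partial derivative is an operator of norm at most $J\omega$ on $\mathcal B_{J\omega}$. The operators $\exp(\pm\nabla^2/2)$ are therefore defined there by their power series. They are inverse to each other and have norm at most $\exp(dJ^2\omega^2/2)=n^{t/6}$. Taylor expansion shows that $\exp(\nabla^2/2)$ is convolution with the standard normal law. For $0\le j\le J$, put
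$$a_j(\cdot,u)=\exp(-\nabla^2/2)\{q(\cdot,u)^j/j!\}.$$
Then $a_0=1$ and $Ea_j(Z_1,u)=q(x,u)^j/j!$. For $j\ge1$, both $|a_j|$ and the Lipschitz constant of $a_j$ in $u$ are at most $n^{-t/6}$.

Writing $v=(u-Z_2)/\nu$, define
$$H(u)=\sum_{j=0}^Ja_j(Z_1,u)\,\nu^{-j}\Phi^{(j)}(v).$$
This function is Lipschitz, and almost everywhere
$$H'(u)=\nu^{-1}\phi(v)\big[1+O\{n^{-t/6}\nu^{-J}(1+|v|)^J\}\big].$$
So $H$ is increasing on $|v|\le\ell$. On $|v|\ge\ell$ it differs from $1\{v>0\}$ by $O(e^{-\ell^2/3})$. Let $\tilde H$ equal $0$ for $v<-\ell$, equal $1$ for $v\ge\ell$, and equal $H$ truncated to $[0,1]$ in between. Then $\tilde H$ is a distribution function and $\sup|\tilde H-H|$ is negligible. Draw $T_q$ from $\tilde H$, so that $|T_q-Z_2|\le\nu\ell=1/\ell$.

Since $Z_1$ and $Z_2$ are independent,
$$EH(u)=\sum_{j=0}^J\frac{q(x,u)^j}{j!\,\varsigma^j}\,\Phi^{(j)}\Big(\frac{u-y}{\varsigma}\Big).$$
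By Taylor's theorem this differs from (3.2) by $O(n^{-t(J+1)/3})=o(n^{-k-1})$. That proves the claim for $P\{T_q\le u\}$. The claim for $P\{T_q<u\}$ follows because (3.2) is continuous in $u$. □

## 4. A construction that attains the bounds.

**THEOREM 4.1.** *Assume* (A). *There are uniformly efficient intervals $I_{n,1}$ and $I_{n,2}$ such that:*

(i) *$I_{n,1}$ is tailwise conservative and has order at least $\{s(\mu(F))-1\}/2$ at every nonsingular $F$;*

(ii) *$I_{n,2}$ is conservative and has order at least $s(\mu(F))-1$ at every nonsingular $F$.*

**THEOREM 4.2.** *Assume* (A) *and let $s>1$. The following are equivalent, with error bounds understood to be uniform on each $\mathbf F_\tau$, $\tau>0$.*

(i) *The level sets of $g$ are of class $\Lambda^s$.*

(ii) *Some tailwise conservative, uniformly efficient interval has coverage error $O(\varepsilon_n(s))$.*

(iii) *Some uniformly efficient interval, conservative or not, has both tail errors $O(\varepsilon_n(s))$.*

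*When these hold, some conservative, uniformly efficient interval has coverage error $O(\varepsilon_n(s)^2)$.*

We first build the intervals for a fixed integer $k\ge2$, using the notation of Section 3. Let $\hat\sigma^2=\nabla g(\hat\mu)^\top V\nabla g(\hat\mu)$, so that $\hat\sigma^2\ge c/\ell$. Choose measurably a matrix $B$ with $BB^\top=V$ and $B^\top\nabla g(\hat\mu)=\hat\sigma\mathbf e_d$, where $\mathbf e_d$ is the last coordinate vector. Put
$$G(w)=\sqrt n\,\{g(\hat\mu+n^{-1/2}Bw)-g(\hat\mu)\}/\hat\sigma,\qquad R=n^{t/20}.$$
By (A), $|\nabla G-\mathbf e_d|\le C\ell^{1/2}(R/\sqrt n)^t$ on $|w|\le3R$. For large $n$ and $|x|,|u|\le R$, the equation $G(x,y)=u$ therefore has a unique solution with $|y|\le2R$. Write it as $y=u+h(x,u)$. Then
$$|h|+|\partial_uh|\le C\ell^{1/2}R^2n^{-t/2}=o(n^{-t/3}).\tag{4.1}$$
Extend $h$ by truncating $u$ to $[-R,R]$ and setting $h=0$ for $|x|>R$.

Let $\psi$ be a real Schwartz function on $\mathbb R^{d-1}$ with integral $1$ and Fourier transform supported in $[-1,1]^{d-1}$. Taking differences in $x$, define
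$$q(x,u)=h(x,u)-(-1)^k\int\Delta_{v/\omega}^kh(x,u)\,\psi(v)\,dv,\qquad\delta(u)=\sup_{|x|\le\ell^2}|h(x,u)-q(x,u)|.\tag{4.2}$$
This is the classical Jackson approximation. The term $h(x,u)$ cancels, and the remaining terms are convolutions that belong to $\mathcal B_\omega$. Set
$$\chi(u)=\delta(u)\ \text{ for }I_{n,1},\qquad\chi(u)=\delta(u)^2/\phi(z)\ \text{ for }I_{n,2}.$$
The margin $\chi$ is computed separately for each level set, so rough level sets do not affect the accuracy at smooth ones. By (4.1), Lemma 3.2 applies to $q+\chi$ and to $q-\chi$.

Let $\Phi(-z_n)=\alpha/2-n^{-k}$ and $(Z_1,Z_2)=\sqrt n\,B^{-1}(W-\hat\mu)$. The endpoints are
$$L_n=g(\hat\mu)+\frac{\hat\sigma}{\sqrt n}\,T_{q+\chi}(Z_1,Z_2-\varsigma z_n),\qquad U_n=g(\hat\mu)+\frac{\hat\sigma}{\sqrt n}\,T_{q-\chi}(Z_1,Z_2+\varsigma z_n).\tag{4.3}$$
They satisfy $L_n<U_n$ once $z>1/\ell$. For $n$ below a threshold $n_0$ depending only on $g$, $k$ and $\alpha$, report the whole line.

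For the analysis, put $(x_F,y_F)=\sqrt n\,B^{-1}(\mu(F)-\hat\mu)$ and $u_F=G(x_F,y_F)$. Then $\theta(F)=g(\hat\mu)+\hat\sigma u_F/\sqrt n$.

**PROPOSITION 4.1.** *If $n_0$ is large enough, then $I_{n,1}$ is tailwise conservative, $I_{n,2}$ is conservative, and both satisfy* (1.2) *uniformly on $\mathbf F_0$. Suppose also that $n\ge n_0$ and that $\delta(u_F)\le\delta_n$ for every good pilot. Then the coverage error of $I_{n,j}$ at $F$ is at most $C(\delta_n^{\,j}+n^{-k})$, with $C$ independent of $F$.*

**PROOF.** For a good pilot, $|(x_F,y_F)|\le\ell^2$, so $y_F=u_F+h(x_F,u_F)$. Write $b=(h-q)(x_F,u_F)$, $\delta=\delta(u_F)$ and $\chi=\chi(u_F)$, and note that $|b|\le\delta$. Lemmas 3.1 and 3.2 give
$$P_F\{L_n>\theta(F)\}=E^*\Phi\Big(-z_n-\frac{\chi-b}{\varsigma}\Big)+\eta_1,\qquad P_F\{U_n<\theta(F)\}=E^*\Phi\Big(-z_n-\frac{\chi+b}{\varsigma}\Big)+\eta_2.$$
Here $E^*$ is expectation conditional on a good pilot, and $|\eta_1|,|\eta_2|\le n^{-k}$ for all $F\in\mathbf F_0$ and $n\ge n_0$.

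If $\chi=\delta$, each integrand lies between $\alpha/2-n^{-k}-\delta$ and $\alpha/2-n^{-k}$. This proves the coverage statements for $I_{n,1}$.

If $\chi=\delta^2/\phi(z)$, use $|\phi'|\le1/4$. The sum of the integrands is
$$\alpha-2n^{-k}-2\phi(z_n)\chi/\varsigma+\eta_3,\qquad|\eta_3|\le(\chi^2+b^2)/4.$$
For large $n$ we have $|\eta_3|\le\delta^2/2$ and $\delta^2\le2\phi(z_n)\chi/\varsigma\le2\delta^2$. The sum therefore lies between $\alpha-2n^{-k}-3\delta^2$ and $\alpha-2n^{-k}$. This proves the coverage statements for $I_{n,2}$.

Finally, $\hat\sigma Z_2/\sqrt n=\nabla g(\hat\mu)^\top(W-\hat\mu)$. By (A) and Lemma 3.1, uniformly in $F$,
$$g(\hat\mu)+\nabla g(\hat\mu)^\top(W-\hat\mu)=g(\overline X_n)+o_P(n^{-1/2}),\qquad\hat\sigma=\sigma(F)+o_P(1).$$
Each $T$ in (4.3) is within $1/\ell$ of its second argument, so (1.2) follows. □

**PROOF OF THEOREMS 4.1 AND 4.2.** Let $F\in\mathbf F_\tau$, $\tau>0$, and let the pilot be good. Then $\mu=\mu(F)$ lies in a fixed compact subset of the open cube. For large $n$, the matrices $B$ and $B^{-1}$ are bounded and $\hat\sigma\ge c$. In the coordinates $w\mapsto\hat\mu+Bw$, let $\tilde\gamma$ be the function whose graph is the level set through $\mu$. Then
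$$u_F+h(x,u_F)=\sqrt n\,\tilde\gamma(x/\sqrt n),\qquad|x|\le R.\tag{4.4}$$
The part of the integral in (4.2) with $|v|/\omega>R/(2k)$ is negligible, because $\psi$ decreases rapidly. For $|x|\le\ell^2$, the rest involves only points to which (4.4) applies.

Suppose the level sets are of class $\Lambda^s$, and take $k>s$. At these points $|\Delta_v^kh(x,u_F)|\le Cn^{(1-s)/2}|v|^s$. Hence
$$\delta(u_F)\le Cn^{(1-s)/2}\omega^{-s}\le C\varepsilon_n(s).$$
Proposition 4.1 now shows that (i) implies (ii) and the last assertion of Theorem 4.2. Statement (ii) implies (iii) because the two tail errors have the same sign. Theorem 2.2 shows that (iii) implies (i).

For Theorem 4.1, let $\mathbf F(s,M)$ consist of those $F\in\mathbf F_{1/M}$ for which there is a polynomial $Q$, with degree and coefficients bounded by $M$, such that $|\nabla Q(\mu)|\ge1/M$ and
$$|Q(a')|\le M|a'-\mu|^s\quad\text{whenever }g(a')=g(\mu),\ |a'-\mu|\le1/M.$$
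Let $1<s<k$ and $F\in\mathbf F(s,M)$. Since $s>1$, the vector $\nabla Q(\mu)$ is parallel to $\nabla g(\mu)$. In the coordinates above, the zero set of $Q$ near $\mu$ is therefore the graph of a function $\gamma^*$ with bounded $k$th derivatives, and $|\tilde\gamma(x)-\gamma^*(x)|\le C|x-x_F/\sqrt n|^s$. By (4.4), at the points that matter in (4.2),
$$|\Delta_v^kh(x,u_F)|\le Cn^{(1-s)/2}(\ell^2+|v|)^s+Cn^{(1-k)/2}|v|^k.$$
Thus $\delta(u_F)\le Cn^{(1-s)/2}\ell^{2s}$, uniformly on $\mathbf F(s,M)$.

It remains to let $k$ grow. By Proposition 4.1, we can choose an increasing sequence $n_k$ such that, for $n\ge n_k$, the intervals built with $k$ have two properties:

- The remainders in (1.2) exceed $n^{-1/2}/k$ in absolute value with probability at most $1/k$, for every $F$.
- For each integer $M\le k$ and each $s\in(1,k)$ with $Ms$ an integer, the coverage error of $I_{n,j}$ on $\mathbf F(s,M)$ is at most $n^{-j(s-1)/2+1/k}$.

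Use these intervals for $n_k\le n<n_{k+1}$, and the whole line for $n<n_2$. The coverage guarantees and uniform efficiency are retained. Given a nonsingular $F$ and a rational $s\in(1,s(\mu(F)))$, there is an $M$ with $Ms$ an integer and $F\in\mathbf F(s,M)$. The stated orders follow. □

**PROPOSITION 4.2.** *Any randomized interval can be replaced by a nonrandomized one without increasing either tail probability at any $F$. On $\mathbf F_\tau$, each tail probability changes by at most $(1-\tau)^{\lfloor n/2\rfloor}$. Efficiency and uniform efficiency are preserved.*

**PROOF.** Given the unordered sample, the observed sequence is uniform on its $D$ distinct arrangements. Let $i$ be its lexicographic rank among them. Let $Q_L\le Q_U$ be the conditional quantile functions of $L_n$ and $U_n$. They do not depend on $F$. Report $[Q_L((i-1)/D),Q_U(i/D)]$, with $Q_L(0)=-\infty$ and $Q_U(1)=\infty$.

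Conditionally, each endpoint moves stochastically outward, and its distribution function changes by at most $1/D$. Since $\overline X_n$ is a function of the unordered sample, it remains only to bound $E(1/D)$. The events $X_{2j-1}\ne X_{2j}$ are independent and have probability at least $2\tau$. If $N$ of them occur, then $D\ge2^N$. Hence $E(1/D)\le(1-\tau)^{\lfloor n/2\rfloor}$. □

**REMARK 4.1.** If $g$ satisfies (A) and is infinitely differentiable, as for a variance, a covariance or a difference of means, then $s(\cdot)=\infty$. One nonrandomized, tailwise conservative and efficient interval then satisfies (1.1) for all $p$ at every nonsingular $F$. Cramér's condition is not required.

**REMARK 4.2.** For $g(x,y)=y-(x-\frac12)_+^2$, the level sets are of class $\Lambda^2$ and of no higher class. Tail errors $O(n^{-1/2}/\log n)$ are attainable uniformly on each $\mathbf F_\tau$. No uniformly efficient method, including any iterated bootstrap, makes them uniformly $O(n^{-p})$ on every $\mathbf F_\tau$ for any $p>1/2$.

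## 5. Accurate methods without guaranteed coverage.

By Theorem 4.2, a uniform rate $\varepsilon_n(s)$ for the tail errors can always be kept when finite sample validity is imposed. The pointwise property (1.1) behaves differently, even when only the total coverage must be guaranteed.

**THEOREM 5.1.** *Let $d=2$ and $s>1$. There are a function $g$ satisfying* (A), *with level sets of class $\Lambda^s$, and a compact set $E\subset(0,1)$ of positive measure, such that:*

(i) *Some efficient interval has both tail errors $O(n^{-p})$, for every $p$, at every nonsingular $F$.*

(ii) *In any linear family, every conservative and efficient interval has order at most $s-1$ at $F_{(x,y)}$, for almost every $(x,y)\in\mathcal O$ with $x\in E$.*

**PROOF.** Start from $[1/4,3/4]$. At stage $j=0,1,\dots$ there are $2^j$ closed intervals of length $\lambda_j$. Remove from the middle of each an open gap of length $w_j=\lambda_j/(j+2)^2$. Then $2^j\lambda_j\downarrow1/4$, so the remaining set $E$ has measure $1/4$.

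Fix an infinitely differentiable function $\kappa$, supported in $(-1/2,1/2)$, that takes both values $\pm1$. On each gap of stage $j$, with center $x_*$, let $\gamma_j(x)=w_j^s\kappa((x-x_*)/w_j)$. Let $\gamma_j=0$ elsewhere. Put
$$\gamma=\sum_j\gamma_j,\qquad g(x,y)=y-\gamma(x).$$
Since $w_{j+1}\le w_j/2$, for $k>s$ we have
$$|\Delta_v^k\gamma|\le C\sum_j\min(w_j^s,|v|^kw_j^{s-k})\le C|v|^s.$$
So the level sets are of class $\Lambda^s$, and (A) holds.

To prove (i), let $g_j(x,y)=y-\sum_{i\le j}\gamma_i(x)$, which is infinitely differentiable. By Theorem 4.2, there are an interval for $g_j(\mu)$ and a number $n_j$ with the following properties on $\mathbf F_{1/j}$ for $n\ge n_j$. Both tail errors are at most $n^{-j}$ in absolute value, and the remainders in (1.2) exceed $n^{-1/2}/j$ in absolute value with probability at most $1/j$. Take $n_j$ increasing, and use this interval for $n_j\le n<n_{j+1}$.

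Each $x$ lies in at most one gap. So, for fixed $F$, we have $g_j(\mu(F))=g(\mu(F))$ for all large $j$, which gives the tail errors in (i). Also $\sup|\nabla g_j-\nabla g|\to0$. Hence $g_j(\overline X_n)-g(\overline X_n)=o_P(n^{-1/2})$ and the standard deviations in (1.2) converge to $\sigma(F)$. The interval is therefore efficient for $g$.

To prove (ii), fix $\theta$ and a rational $p>s-1$, and put
$$\beta_n(x,y)=P_{(x,\theta+y)}\{\theta\notin I_n\}-\alpha.$$
Since the interval is conservative, $\beta_n(x,\gamma(x))\le0$ wherever it is defined. On $E$ we have $\gamma=0$. Let $E_N$ be the set of $x\in E$ with $(x,\theta)\in\mathcal O$ and $|\beta_n(x,0)|\le Nn^{-p}$ for all $n$. It suffices to show that each $E_N$ is null. Suppose instead that $x_0\in E_N$ is a density point.

Choose $\epsilon>0$ with $s-1+2s\epsilon<p$, and an integer $K\ge(p+1/2)/\epsilon$. Put $\rho=n^{-1/2-\epsilon}$. By Lemma 2.1(i), on $|x-x_0|\le\rho$ both $\beta_n(x,0)$ and $\partial_y\beta_n(x,0)$ are within $Cn^{-p}$ of polynomials of degree less than $K$. The Remez inequality gives, for large $n$,
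$$|\beta_n(x,0)|\le Cn^{-p},\qquad|x-x_0|\le\rho.\tag{5.1}$$
By Lemma 2.1(ii), $n^{-1}\partial_y^2\beta_n(x_0,0)\to2z\phi(z)/\sigma^2(F_{(x_0,\theta)})>0$. The third derivatives are $O(n^{3/2})$, so
$$\partial_y^2\beta_n(x,y)\ge cn,\qquad|x-x_0|\le\rho,\ |y|\le\rho.\tag{5.2}$$

Let $j$ be the first stage with $\lambda_j\le\rho$. The interval of stage $j$ containing $x_0$ contains $2^K$ gaps of stage $j+K$. In each of them $\gamma$ takes both values $\pm b$, where
$$c(\rho/\ell^2)^s\le b=w_{j+K}^s\le\rho.$$
By the choice of $\epsilon$, $n^{-p}=o(nb^2)$. At a point of these gaps where $\gamma(x)=\pm b$, (5.1) and (5.2) give
$$0\ge\beta_n(x,\pm b)\ge-Cn^{-p}\pm b\,\partial_y\beta_n(x,0)+cnb^2/2.$$
For large $n$ it follows that $\mp\partial_y\beta_n(x,0)\ge cnb/4$, and $n^{-p}=o(nb)$. The polynomial approximating $\partial_y\beta_n(\cdot,0)$ therefore changes sign in each of the $2^K$ gaps. This is impossible, since its degree is less than $K$. □

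**REMARK 5.1.** Part (ii) shows that the exponent $s-1$ in Theorem 4.1(ii), and in the last assertion of Theorem 4.2, cannot be raised in general. Since $s$ may be arbitrarily close to $1$, a parameter may admit efficient intervals of infinite order while every conservative and efficient interval has order close to zero on a set of positive measure.

## 6. Conclusions and open questions.

For functions of a bounded mean satisfying (A), the accuracy of efficient confidence limits is governed by the smoothness of the level sets. When both limits have guaranteed coverage, two derivatives are necessary and sufficient for each power of $n$. This holds almost everywhere in the pointwise sense, and with an exact logarithmic factor in the uniform sense. The guarantee does not affect the uniform rate, but it can reduce pointwise accuracy drastically.

Three matters are not settled here. First, when only the total coverage is guaranteed, we have shown the exponent $s-1$ to be sharp by an example, but have not characterized the best order for each $g$. Second, for infinitely smooth level sets we have not determined how much faster than polynomially the error can decrease. Third, the intervals (4.3) are trivial below a threshold $n_0$ that we have not tried to make small. They establish what is attainable, and versions suited to moderate samples remain to be found.

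## APPENDIX

**Proof of Lemma 3.1.** We estimate a normal density without bias by a Poisson product, as in Beskos et al. (2006), and sample from the positive part of the estimate. Lou, Bresler and Pananjady (2024) use positive parts of signed kernels in this way for reductions between parametric models.

Put $\eta=1/\ell$ and $n_1=\lceil\eta n\rceil$. Let $\hat\mu$ and $\hat\Sigma$ be the mean and covariance of the pilot. Given the pilot, the vectors $\xi_j=X_{n_1+j}-\hat\mu$ are i.i.d. and bounded by $\sqrt d$. Their mean is $b=\mu(F)-\hat\mu$ and their second moment matrix is $M=\Sigma(F)+bb^\top$. By Hoeffding's inequality, outside a set of pilots of negligible probability,
$$|b|\le\ell^{3/2}n^{-1/2},\qquad\|M-\hat\Sigma\|\le\eta.$$
Set $S=\hat\Sigma+3\eta I$, $\lambda=(1-2\eta)n$ and $V=nS/\lambda$. The stated bounds on $V$ follow. From now on condition on such a pilot, so that $2\eta I\preceq S-M\preceq4\eta I$.

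*An unbiased signed density.* For the analysis, continue the sequence $\xi_j$ indefinitely. Let $N$ be an independent Poisson variable with mean $\lambda$, and let $\varphi$ be the $N(0,S/\lambda)$ density. Define
$$f=\prod_{j\le N}(1-\lambda^{-1}\xi_j^\top\nabla)\,\varphi.$$
For $\zeta\in\mathbb C^d$,
$$\Psi(\zeta):=\int e^{\lambda\zeta^\top w}f(w)\,dw=e^{\lambda\zeta^\top S\zeta/2}\prod_{j\le N}(1+\zeta^\top\xi_j).$$
In particular $\int f=1$. The Poisson generating function gives $E\Psi(\zeta)=\exp(\lambda\zeta^\top S\zeta/2+\lambda\zeta^\top b)$ and
$$E|\Psi(v+iu)|^2=\exp\big[\lambda\{v^\top(S+M)v+2v^\top b-u^\top(S-M)u\}\big].$$
Apply Plancherel's theorem for each $v\in\{\pm1/\lambda\}^d$ and add. This gives $E\int e^{2\|w\|_1}f^2\le n^C$, so $E(\int|f|)^2\le n^C$ by the Cauchy–Schwarz inequality. Fubini's theorem now shows that $Ef$ is the $N(b,V/n)$ density.

Let $\mathcal G$ be the event that $N\le n-n_1$ and
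$$\eta I\preceq S-\lambda^{-1}\sum_{j\le N}\xi_j\xi_j^\top\preceq5\eta I.\tag{A.1}$$
This event is observable, and by Bernstein's inequality $P(\mathcal G^c)\le C\exp(-c\eta^2n)$. On $\mathcal G$, draw $W-\hat\mu$ from the density $f_+/\int f_+$. Otherwise put $W=\hat\mu$. We show below that, uniformly on $\mathcal G$,
$$\int(1+|w|^2)f_-(w)\,dw\quad\text{is negligible.}\tag{A.2}$$
Granting this, the total variation distance between the law of $W-\hat\mu$ and $N(b,V/n)$ is at most
$$2E\Big[1_{\mathcal G}\int f_-\Big]+P(\mathcal G^c)+E\Big[1_{\mathcal G^c}\int|f|\Big].$$
All three terms are negligible, the last by the Cauchy–Schwarz inequality. This gives (i).

*Proof of* (A.2). On $\mathcal G$, put $K(v)=\lambda^{-1}\log\Psi(v)$ for real $|v|\le v_0=c\eta$. The matrix in (A.1) is $K''(0)$, and $N\le2\lambda$. If $c$ is small, then $K''\succeq\eta I/2$ and $|K'|\le C$ on this ball. For $u\in\mathbb R^d$, put
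$$a_j=\frac{u^\top\xi_j}{1+v^\top\xi_j},\qquad\mathcal R(u)=\sum_{j\le N}\{\log(1+ia_j)-ia_j-a_j^2/2\}.$$
Each summand has nonpositive real part and modulus at most $|a_j|^3/3$. Hence $|e^{\mathcal R}|\le1$ and $|e^{\mathcal R}-1|\le C\lambda|u|^3$. Fourier inversion gives
$$f(w)=\Big(\frac\lambda{2\pi}\Big)^de^{\lambda\{K(v)-v^\top w\}}\int\exp\Big[i\lambda u^\top\{K'(v)-w\}-\frac\lambda2u^\top K''(v)u+\mathcal R(u)\Big]du.$$

Choose $v$ to minimize $K(v)-v^\top w$ over the ball. If $v$ is interior, then $K'(v)=w$. The integral is then a Gaussian integral times $1+O((\lambda\eta^3)^{-1/2})$, so $f(w)>0$ for large $n$.

If $|v|=v_0$, strong convexity and $K(0)=0$ show that the minimum is at most $-\eta v_0^2/4$. Comparison with the point $v_0w/|w|$ shows that it is also at most $v_0(C-|w|)$. In all cases, therefore,
$$f_-(w)\le n^C\exp\big[-\lambda\max\{\eta v_0^2/4,\ v_0(|w|-C)\}\big].$$
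Since $\lambda\eta v_0^2\ge cn/\ell^3$, this proves (A.2).

*Proof of* (ii). On $\mathcal G$, the signed density $f$ has mean $\bar w=\lambda^{-1}\sum_{j\le N}\xi_j$, and
$$\int|w-\bar w|^2f(w)\,dw=\lambda^{-1}\operatorname{tr}K''(0)\le C\eta/n.$$
Together with (A.2), this gives $W=\hat\mu+\bar w+o_P(n^{-1/2})$. Finally,
$$\hat\mu+\bar w-\mu(F)=(N/\lambda-1)b+\lambda^{-1}\sum_{j\le N}\{X_{n_1+j}-\mu(F)\}.$$
The first term is $o_P(n^{-1/2})$. The ratios $N/n$ and $\lambda/n$ tend to $1$ in probability, so Chebyshev's inequality, applied conditionally on $N$, shows that the second term is $\overline X_n-\mu(F)+o_P(n^{-1/2})$. All the bounds are uniform in $F$. □
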